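# The limits of finding low error clusterings from a sample

Claude

*Autonomous unpublished manuscript*

**Abstract**

A clustering instance has the $(1+\alpha,\epsilon)$-property if every $(1+\alpha)$-approximate solution is $\epsilon$-close to an unknown target. Balcan and Braverman showed that min-sum instances with this property can be clustered with error $O(\epsilon/\alpha)$ from a random sample, provided the optimal cost is known. When it is not known, their sample grows with the diameter and their output may be a list.

We show how far these guarantees can be improved for learners that see only a sample, when $\epsilon\le\alpha\le1/2$ and there are $k\ge8$ clusters. The factor $1/\alpha$ is unavoidable: with the exact optimal cost and a sample of 5% of the data, error $\epsilon/(400\alpha)$ still needs a list of length exponential in $\min\{k,(1+\epsilon k)/\alpha\}$. If the cost is known within a factor $\rho$ and $k$ is large enough, the best error that $L$ hypotheses can guarantee with high probability from a sublinear sample is $\Theta(\min\{1,\rho^{1/L}\epsilon/\alpha\})$. Finally, suppose the cost is unknown, distances lie in $[1,D]$, and the other parameters are fixed, with $\epsilon/\alpha$ small and $k$ large enough. Then error $O(\epsilon/\alpha)$ takes $\tilde\Theta(D)$ samples with one hypothesis, but only $\tilde\Theta(\sqrt D)$ with two. The lower bounds need no complexity assumption.

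## 1 Introduction

When a clustering objective is used to recover an unknown correct partition, one is assuming that good solutions resemble that partition. Balcan, Blum and Gupta [2] formalized this assumption as the $(1+\alpha,\epsilon)$-property. They obtained error $O(\epsilon/\alpha)$ for several objectives and asked whether bounds of this form are intrinsic.

Balcan and Braverman [4] obtained error $O(\epsilon/\alpha)$ for the min-sum objective with no restriction on cluster sizes. They also treated the *inductive* model, in which a learner sees a random sample of an $N$-point space and must produce a rule for clustering all of it. Their algorithm needs the optimal cost up to a constant factor. They supply it by trying geometrically spaced guesses, which produces a list of clusterings, or by estimating it from a sample of size quadratic in the diameter.

We ask which of these costs are necessary in the inductive model. The difficulty is that the $(1+\alpha,\epsilon)$-property concerns the whole space. A few points that the sample misses can determine the target on a large part of the data, although the instance is stable whichever way those points lie.

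### 1.1 Our Results

Throughout, $\epsilon\le\alpha\le1/2$ and $k\ge8$, and we write $\eta=\epsilon/\alpha$.

We first show that the error bound of [4, Theorem 13] is optimal. A learner that knows the optimal cost and draws $N/20$ points cannot reach error $\eta/400$ with one hypothesis. It needs $\exp(\Omega(\min\{k,(1+\epsilon k)/\alpha\}))$ of them (Theorem 3).

We then determine the value of an approximation to the cost. Suppose the cost is known within a factor $\rho$, the list has length $L$, and $k$ is at least a large constant times $2^L/\eta$. The least error reachable from $o(N)$ samples with failure probability at most $1/(2L+2)$ is
$$\Theta\big(\min\{1,\ \eta\,\rho^{1/L}\}\big),$$
with absolute constants (Corollary 10). So geometric guessing is the best use of an estimate. The matching algorithm reaches error $\delta$ from $O(k/\delta)$ samples at constant confidence, which is also optimal. For known cost this replaces the $O(k^2\epsilon^{-2}\log(kN))$ samples of [4] by $O(k\alpha/\epsilon)$.

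Finally we consider learners with no estimate, on spaces with distances in $[1,D]$. Fix $k,\alpha,\epsilon$ and an error $\delta$ between a large constant times $\eta$ and $1/16$. One hypothesis takes $\tilde\Theta(D)$ samples. Two hypotheses take $\tilde O(\sqrt D)$ samples, and $L$ hypotheses still need $\Omega(\sqrt D)$ if $k\ge4^L/\delta$ (Theorems 12 and 13).

The absolute constants in our upper bounds are large, and we have not tried to reduce them.

### 1.2 Related Work

**Work on approximation stability:** The closest work is [4]. Lemma 6 below is their lemma on cheap merges, reproved in our normalization, and the radii in our algorithm are theirs. Voevodski et al. [11] cluster stable min-sum instances with few distance queries and without knowing the cost, but require all target clusters to be large.

**Work on lists and outliers:** List clustering was introduced by Balcan, Blum and Vempala [3]. Balcan, Röglin and Teng [5] prove upper and lower bounds on list length when stability holds only after outliers are removed. There a list is needed because one instance has several plausible targets. Here each instance determines its target up to $2\epsilon$, and the ambiguity comes from sampling. The idea that a few points can control a clustering is not new; see [5] and Ackerman et al. [1].

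**Work on approximation algorithms:** Czumaj and Sohler [7] analyze uniform sampling for min-sum, which is the source of the diameter term in [4]. Karthik C. S. et al. [9] give a recent sublinear time approximation scheme. These results concern the objective value rather than the distance to a target. We borrow the greedy selection rule of Mettu and Plaxton [10], and the comparison of min-sum with size-weighted medians from [6, 8].

## 2 Definitions and Preliminaries

Let $(X,d)$ be a space of $N\ge1/\epsilon$ points satisfying the triangle inequality. As in [4], distinct points may be at distance zero, except in Section 5. The *mass* of a set is $\mu(A)=|A|/N$, and $\mathrm B(A,r)$ is the set of points within distance $r$ of some point of $A$. A clustering $\mathcal C$ is a partition into at most $k$ parts. Its min-sum cost is
$$\Phi(\mathcal C)=\sum_i d(C_i,C_i),\qquad\text{where}\quad d(A,B)=\frac1{N^2}\sum_{x\in A,\,y\in B}d(x,y).$$
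We write $\mathcal C^*$ for an optimal clustering and $W$ for its cost.

The distance $dist(\mathcal C,\mathcal C')$ is the mass of misplaced points under the best matching of parts. For $Y\subseteq X$, we define $dist_Y$ in the same way but count only points of $Y$. Both satisfy the triangle inequality, and $dist_Y\le dist$. We use the following observation from [4].

**Fact 1** *If $Y$ contains $m$ disjoint pairs, each together in one of $\mathcal C,\mathcal C'$ and apart in the other, then $dist_Y(\mathcal C,\mathcal C')\ge m/N$.*

Indeed, every matching misplaces a point of each pair.

**Definition 2** *An instance has the $(1+\alpha,\epsilon)$-property for a target $\mathcal C_T$ if $\Phi(\mathcal C)\le(1+\alpha)W$ implies $dist(\mathcal C,\mathcal C_T)<\epsilon$.*

**The inductive model.** A *learner* knows $N,k,\alpha,\epsilon$ and is promised this property. It receives $n$ independent uniform points with their pairwise distances, and outputs at most $L$ *hypotheses*. A hypothesis labels each point of $X$ as a function of its distances to the sample. The learner *reaches error* $\delta$ if, on every instance, some hypothesis is within distance $\delta$ of the target with probability at least $2/3$, or with another stated probability. A *$\rho$-estimate* is a number $W_0>0$ with $W_0\le W\le\rho W_0$. Our lower bounds place no limit on running time.

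## 3 Lower Bounds in the Inductive Setting

**General overview.** Both constructions give families of stable instances that differ only at a few hidden points. In the first, each hidden point decides which of two identical regions deserves an extra cluster. These decisions are independent and do not affect the optimal cost. In the second, the hidden points use up a variable number of clusters and so select a level of a hierarchy.

### 3.1 Known Cost

**Theorem 3** *Let $b=\lfloor\min\{k/8,\ \max\{1/(2\alpha),\eta k/8\}\}\rfloor$. For all large $N$, a learner that is given $W$, draws $n\le N/20$ points and reaches error $\eta/400$ must have*
$$L\ge\max\{2,\ e^{b/16}/2\}.$$
*This holds even if the target is promised to be an optimal clustering.*

**Proof:** Note that $b\ge1$. Let $u=\lfloor\eta N/(48b)\rfloor/N$. For large $N$ we have $u\ge\eta/(49b)$, $uN\ge2$ and $b/N\le\epsilon/4$.

*The instances.* An *atom* is a set of mass $u$ and diameter zero. A *dumbbell* consists of two atoms at distance 1. Take $2b$ dumbbells, indexed by $[b]\times\{0,1\}$, and $b$ hidden points $z_1,\dots,z_b$. Divide the other points evenly into $k-3b$ *padding groups* of diameter zero. For large $N$, each has mass at most $2/k$.

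There is one instance for each $\omega\in\{0,1\}^b$. In it, $z_j$ is at distance $uN/2$ from every point of dumbbell $(j,\omega_j)$, which we call *loaded*. The *components* are the padding groups, the unloaded dumbbells, and the loaded dumbbells together with their hidden points. Points in different components are at a distance $\Delta$, chosen below.

The target splits each loaded dumbbell into its atoms and puts the hidden point with one of them. It keeps all other components whole, so it has $k$ parts. A whole dumbbell costs $M=2u^2$. Adding a hidden point to mass $v$ of its dumbbell costs $uv$, which is $M/2$ for one atom. Hence the target costs $V=3bM/2$ for every $\omega$.

Take $\Delta>\max\{uN/2,N^2V\}$. The triangle inequality then holds, and no clustering of cost at most $2V$ has a part meeting two components.

*Stability.* Let $\Phi(\mathcal C)\le(1+\alpha)V$. For each component define
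$$e=\frac{\text{cost in }\mathcal C-\text{cost in }\mathcal C_T}{M}+\frac54\,(\text{parts in }\mathcal C-\text{parts in }\mathcal C_T).$$
Since $\mathcal C$ has at most $k$ parts,
$$\sum e\le(\Phi(\mathcal C)-V)/M\le3\alpha b/2.\tag{1}$$
We bound $e$ for each kind of component.

- A padding group has $e=0$ if it is whole and $e\ge5/4$ otherwise.
- An unloaded dumbbell has $e=0$ if it is whole and $e\ge-1+5/4=1/4$ otherwise.
- A loaded component in one part costs $2M$, so $e=3/2-5/4=1/4$. In three or more parts it has $e\ge-1/2+5/4=3/4$.
- Suppose a loaded component has two parts, and the part with the hidden point contains fractions $f\ge g$ of the two atoms. Put $x=1-f$ and $y=g$, so that $x+y\le1$. Then
$$e=fg+(1-f)(1-g)+\frac{f+g-1}2=\frac{3fg+(1-f)(1-g)}2\ge\frac{x+y-2xy}2\ge\frac{x+y}4.$$
Matching the two parts to the two atoms misplaces mass $u(x+y)$ of the dumbbell.

Every $e$ is nonnegative, so by (1) the target is optimal and $W=V$.

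In all cases a dumbbell has misplaced mass at most $8ue$. By (1) the total is at most $12\alpha bu\le\epsilon/4$. At most $1.2\alpha b$ padding groups are split. If $b\le1/(2\alpha)$, none is. Otherwise $b\le\eta k/8$, and the split groups have mass at most $0.3\epsilon$. The hidden points have mass at most $\epsilon/4$. Thus $dist(\mathcal C,\mathcal C_T)<\epsilon$.

*The learner.* Choose $\omega$ uniformly, and let $J$ be the set of $j$ for which $z_j$ is not sampled. By Markov's inequality, $|J|>b/2$ with probability at least $9/10$. Fix such a sample, the learner's coins, and the bits outside $J$. This fixes every hypothesis on the set $Y$ of non-hidden points.

By Fact 1, the targets of two strings at Hamming distance $h$ have $dist_Y\ge2uh$. If one hypothesis has error at most $\eta/400$ for both, then
$$h\le\frac{\eta}{400u}<\frac b8<\frac{|J|}4.$$
So each hypothesis succeeds only on a subset of a Hamming ball of radius less than $|J|/4$ in $\{0,1\}^J$. By symmetry and Hoeffding's inequality, this ball has probability at most $\min\{1/2,e^{-|J|/8}\}$. Therefore
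$$2/3\le1/10+L\min\{1/2,\ e^{-b/16}\},$$
which gives the claim. ■

### 3.2 Approximately Known Cost

We start with a sufficient condition for stability.

**Lemma 4** *Let $\mathcal P$ partition $X$ into $k$ nonempty sets of mass at most $p$, each called inner or remote. Suppose that for some $\lambda>0$:*

*(i) $\mu(P)\mu(P')d(x,y)\ge\lambda$ whenever $x\in P$ and $y\in P'$ for different inner sets $P,P'$;*

*(ii) $\mu(P)^2\,\mathrm{diam}(P)\le\lambda/4$ for every inner set $P$;*

*(iii) every remote set has diameter zero and is farther than $N^2\Phi(\mathcal P)$ from all other points.*

*Then $\mathcal P$ is optimal, and every clustering with $\Phi(\mathcal C)\le2\Phi(\mathcal P)$ satisfies*
$$dist(\mathcal C,\mathcal P)\le14p\,(\Phi(\mathcal C)-\Phi(\mathcal P))/\lambda.$$

**Proof:** Let $\Phi(\mathcal C)\le2\Phi(\mathcal P)$, and let $P_1,\dots,P_m$ be the inner sets. By (iii), no part of $\mathcal C$ mixes a remote set with other points. So for some $j\ge0$ the remote sets occupy $k-m+j$ parts, and the inner sets occupy at most $m-j$ parts $C_a$.

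Let $f_{ia}$ be the fraction of $P_i$ lying in $C_a$. Put $f_a=\sum_if_{ia}$ and $y_i=1-\max_af_{ia}$. Using $f_a^2\ge2f_a-1$ and $\sum_af_{ia}^2\le1-y_i$, we get
$$Z:=\sum_a\sum_{i\ne i'}f_{ia}f_{i'a}=\sum_af_a^2-\sum_{i,a}f_{ia}^2\ \ge\ j+\sum_iy_i.$$

By (i), pairs from different inner sets contribute at least $\lambda Z$ to $\Phi(\mathcal C)$. At most a $2y_i$ fraction of the ordered pairs in $P_i$ are separated by $\mathcal C$. By (ii), this saves at most $\lambda y_i/2$. Hence $\Phi(\mathcal C)-\Phi(\mathcal P)\ge\lambda Z/2$, and $\mathcal P$ is optimal.

Match $P_i$ to $C_a$ if $i$ is the only index with $f_{ia}>1/2$. A matched set loses a fraction $y_i$ of its points. An unmatched set either has $y_i\ge1/2$, or is the first index of a term of $Z$ larger than $1/4$. So the inner sets have misplaced mass at most $p(2\sum_iy_i+4Z)\le6pZ$. At most $j\le Z$ remote sets are split. Thus $dist(\mathcal C,\mathcal P)\le7pZ$. ■

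**Theorem 5** *Let $\eta\le\delta\le1/16$, and let $T\ge2$ be an integer with $k\ge2^T/\delta$ and $\rho\ge(600\delta/\eta)^{T-1}$. Let $N\ge k^2$ be a power of two. For every learner that is given a $\rho$-estimate, there is an instance on which its list contains a hypothesis of error at most $\delta$ with probability at most $L/T+nk/N$.*

**Proof:** Let $\gamma$ be the power of two in $(2\delta,4\delta]$, and let $r=200\delta/\eta$. Take a complete binary tree of height $T$. At each leaf place a set of diameter zero and mass $2\gamma/2^T\ge4/k$. Two points whose lowest common ancestor has height $t\ge1$ are at distance $r^t$. Set aside $k$ further hidden points, and divide the rest evenly into $\lfloor k/2\rfloor$ remote sets.

For $t=1,\dots,T$ we define an instance with target $\mathcal P_t$. Its inner sets are the $2^{T-t}$ subtrees of height $t$, each of mass $p_t=2\gamma\,2^{t-T}$. The hidden points are divided into $\lceil k/2\rceil-2^{T-t}\ge1$ additional remote sets. So $\mathcal P_t$ has $k$ parts, all of mass at most $p_t$. Its cost is
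$$V_t=\gamma\sum_{s=1}^tp_sr^s\in\big[\gamma p_tr^t,\ 1.5\,\gamma p_tr^t\big].$$
Each remote set has diameter zero and is at distance $N^2V_T+r^T$ from all other points.

Lemma 4 applies with $p=p_t$ and $\lambda=p_t^2r^{t+1}$. A clustering of cost at most $(1+2\alpha)V_t$ is therefore within distance
$$\frac{14p_t\cdot3\alpha\gamma p_tr^t}{p_t^2r^{t+1}}=\frac{42\alpha\gamma}r<\epsilon$$
of $\mathcal P_t$. So the instances even have the $(1+2\alpha,\epsilon)$-property. Since $V_{t+1}\le3rV_t$, the number $V_1$ is a $\rho$-estimate for all of them.

Choose $t$ uniformly. With probability at least $1-nk/N$, no hidden point is sampled. In that case the hypotheses, restricted to the set $Y$ of non-hidden points, do not depend on $t$. By Fact 1, $dist_Y(\mathcal P_s,\mathcal P_t)\ge\gamma>2\delta$ for $s\ne t$. Hence each hypothesis succeeds for at most one value of $t$. ■

**Note:** In [4], an estimate with $\rho=O(\log^2N)$ is turned into a list of $O(\log\log N)$ clusterings. Theorem 5 shows that a learner with this estimate and $o(N/k)$ samples needs that many for error $O(\eta)$. This holds for small fixed $\eta$, already when $k$ is polylogarithmic in $N$.

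## 4 A Matching Algorithm

From now on $W>0$, the desired error is $\delta\le1$, and $\beta=\delta/2000\ge5000\eta$. Let $S$ be the sample, counted with repetitions, and let $\nu$ be its empirical measure. We write $\hat d$ and $\hat\Phi$ for costs computed with $\nu$ in place of $\mu$. Let $W^-$ be the optimal cost of $X$ with at most $k-1$ parts.

### 4.1 Properties of the Sample

Let $C_i$ be the nonempty parts of $\mathcal C^*$, let $p_i=\mu(C_i)$, and put $\Lambda=W/(6\eta)$.

**Lemma 6 (after [4])** *We can delete parts of $\mathcal C^*$ of total mass less than $9\epsilon$ so that any two remaining parts satisfy $d(C_i,C_j)>\Lambda\max\{p_i,p_j\}$.*

**Proof:** Delete a maximal family of disjoint pairs of parts that violate the inequality. Let $m=\lceil2\epsilon N\rceil\le3\epsilon N$, and suppose the deleted parts contain at least $3m$ points.

Consider a deleted pair with $|C_i|\le|C_j|$, and an integer $t\le(|C_i|+|C_j|)/2$. Move into $C_i$ the $t$ points of $C_j$ with least total distance to $C_i$. The cost rises by at most $2(t/|C_j|)\,d(C_i,C_j)\le2\Lambda t/N$. Each moved point can be paired with its own unmoved point of $C_i\cup C_j$, and these pairs are as in Fact 1.

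Since $\lfloor a/2\rfloor\ge a/3$ for integers $a\ge2$, we can move exactly $m$ points in total. The resulting clustering costs at most $W+6\Lambda\epsilon=(1+\alpha)W$ and is at distance at least $2\epsilon$ from $\mathcal C^*$. But both clusterings are at distance less than $\epsilon$ from the target, a contradiction. ■

**Lemma 7** *Let $n\ge8(k+\ln(2/\zeta))/\beta$ and $\Gamma=W/(96\eta)$. With probability at least $1-\zeta$ there are sets $G_i\subseteq C_i$, for some of the indices $i$, with $s_i=\nu(G_i)>0$ and the following properties. We call these sets cores.*

*(a) $\mu(G_i)\le2s_i$. The points outside the cores have $\nu$-mass at most $45\beta$ and $\mu$-mass at most $77\beta$.*

*(b) $\mathrm{diam}(G_i)\le4W/(\beta s_i)$.*

*(c) The sets $U_i=\mathrm B(G_i,\Gamma/s_i)$ are disjoint, and $\nu(U_i)\le5s_i/4$.*

*(d) $s_is_jd(x,y)\ge(W^--W)/64$ for $x\in G_i$, $y\in G_j$ and $i\ne j$.*

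**Proof:** For $x\in C_i$ let $w(x)=\frac1N\sum_{y\in C_i}d(x,y)$. The average of $w$ is $W$. Put $G_i=\{x\in C_i:w(x)\le W/\beta\}$. By Markov's inequality these sets miss mass at most $\beta$.

Discard the indices deleted in Lemma 6. Also discard those with $\mu(G_i)<p_i/2$, whose sets $G_i$ have total mass at most $\beta$. The remaining sets miss mass at most $9\epsilon+2\beta\le3\beta$.

The triangle inequality gives $\mathrm{diam}(G_i)\le2W/(\beta p_i)$. For $x\in G_i$ and $y\in G_j$ it also gives
$$d(C_i,C_j)\le p_jw(x)+p_iw(y)+p_ip_jd(x,y).$$
As $W/\beta\le\Lambda/4$, the first two terms sum to at most $d(C_i,C_j)/2$. Therefore
$$p_ip_jd(x,y)\ge d(C_i,C_j)/2>\Lambda\max\{p_i,p_j\}/2.\tag{2}$$

Let $A$ range over the unions of remaining sets $G_i$, and the complement of the union of all of them. There are at most $2^k+1$ such sets. By Chernoff bounds, with probability at least $1-\zeta$ they all satisfy
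$$\nu(A)\le2\max\{\mu(A),\beta\},\qquad\text{and}\qquad\nu(A)\ge\mu(A)/2\ \text{ if }\mu(A)\ge\beta.$$
Then the sets with $s_i<\mu(G_i)/2$ have total mass at most $\beta$ in both measures. Those with $s_i>2\mu(G_i)$ have total $\nu$-mass at most $2\beta$ and $\mu$-mass at most $\beta$. Discard both kinds. The uncovered points now have $\nu$-mass at most $9\beta$ and $\mu$-mass at most $5\beta$, and the remaining indices satisfy $p_i/4\le s_i\le2p_i$.

This gives (b). Merging $C_i$ and $C_j$ shows that $W^-\le W+2d(C_i,C_j)$, so (2) gives (d). It also gives $d(x,y)>2\Gamma/\min\{s_i,s_j\}$, so the sets $U_i$ are disjoint.

Finally, discard the indices with $\nu(U_i\setminus G_i)>s_i/4$. The sets $U_i\setminus G_i$ are disjoint and consist of uncovered points. So this step removes $\nu$-mass at most $36\beta$ and $\mu$-mass at most $72\beta$, which proves (a) and (c). ■

### 4.2 The Algorithm

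---

**Algorithm 1** Centers at scale $\theta$

**Input:** $S$, $k$, $\theta>0$.

For each $x\in S$, let $\tau(x)=\min\{r>0:\ r\,\nu(\mathrm B(x,r))\ge\theta\}$.

Scan $S$ in nondecreasing order of $\tau$. Declare $x$ a center if $d(x,z)>4\tau(x)$ for every earlier center $z$.

Keep the first $k$ centers, or all of them if there are fewer.

**Output:** The hypothesis $h_\theta$ that assigns each point to its nearest kept center.

---

Call a core *$\theta$-isolated* if $\nu(\mathrm B(G_i,5\theta/s_i))<2s_i$. The next lemma puts no upper bound on $\theta$, which will matter in Section 5.

**Lemma 8** *Suppose the conclusion of Lemma 7 holds and $\theta\ge8W/\beta$. If the $\theta$-isolated cores have total $\nu$-mass at least $1-\sigma$, then $h_\theta$ has error at most $\epsilon+77\beta+4\sigma$.*

**Proof:** For a center $z$ let $\mathrm B_z=\mathrm B(z,\tau(z))$. Distinct centers satisfy
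$$d(z,z')>4\max\{\tau(z),\tau(z')\},\tag{3}$$
so their balls are disjoint.

Let $G_i$ be isolated and put $r_i=\theta/s_i$. By Lemma 7(b), $\mathrm{diam}(G_i)\le r_i/2$. A sample point $x\in G_i$ therefore has $\tau(x)\le r_i$. So some center $z_i$ has $\tau(z_i)\le r_i$ and $d(x,z_i)\le4r_i$. Its ball lies in $\mathrm B(G_i,5r_i)$, and
$$s_i\le\theta/\tau(z_i)\le\nu(\mathrm B_{z_i})<2s_i.$$
In particular $\tau(z_i)>r_i/2$. Also $\mathrm B_{z_i}$ meets $G_i$, because $\mathrm B(G_i,5r_i)\setminus G_i$ has $\nu$-mass less than $s_i$.

It follows that every point of $G_i$, sampled or not, is within $2\tau(z_i)$ of $z_i$. By (3), it is closer to $z_i$ than to any other center, and it lies in no other center's ball.

The centers $z_i$ are distinct. Indeed, if $z_i=z_j$ and $s_i\le s_j$, then $G_j\subseteq\mathrm B(G_i,4r_i)$, which contradicts the isolation of $G_i$.

Suppose $m\ge1$ of the centers $z_i$ are not kept. There are at most $k$ cores, so at least $m$ kept centers $z$ are not of the form $z_i$. Their balls are disjoint and avoid all isolated cores. Each has $\nu(\mathrm B_z)\ge\theta/\tau(z)\ge s_i$ for every $i$ whose center is not kept. Hence the cores that lose their center have total $\nu$-mass at most $\sigma$.

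The non-isolated cores also have $\nu$-mass at most $\sigma$. On all other cores, $h_\theta$ agrees with $\mathcal C^*$. Lemma 7(a) now gives $dist(h_\theta,\mathcal C^*)\le77\beta+4\sigma$. ■

**Theorem 9** *Let $C_0=10^7$ and $C_0\eta\rho^{1/L}\le\delta\le1$. Given a $\rho$-estimate and $O((k+\log(1/\zeta))/\delta)$ samples, we can compute in polynomial time $L$ hypotheses, one of which has error at most $\delta$ with probability at least $1-\zeta$. Each labels a new point using at most $k$ distances.*

**Proof:** Let $a=\rho^{1/L}$, and run Algorithm 1 with $\theta=8W_0a^j/\beta$ for $j=1,\dots,L$. One of these scales lies in $[8W/\beta,\ 8aW/\beta]$. Since $\beta\ge5000\eta a$, it satisfies $5\theta\le\Gamma$. By Lemma 7(c), every core is then isolated. Lemma 8 with $\sigma=45\beta$ bounds the error by $\epsilon+257\beta\le\delta$. ■

**Corollary 10** *There is an absolute constant $C$ such that the following holds for fixed $L,\rho,\alpha,\epsilon$ and $k\ge C2^L/\eta$. Given a $\rho$-estimate and $o(N)$ samples, the least error that $L$ hypotheses can reach with probability $1-1/(2L+2)$ is $\Theta(\min\{1,\eta\rho^{1/L}\})$, with absolute constants.*

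**Proof:** The upper bound is Theorem 9. For the lower bound, let $\delta'=\min\{1/16,\eta\rho^{1/L}/600\}$. If $\delta'\ge\eta$, Theorem 5 with $T=L+1$ rules out error $\delta'$. Otherwise Theorem 3 rules out error $\eta/400>\delta'/400$, since $b\ge\lfloor\eta k/8\rfloor$ makes $e^{b/16}/2>L$. ■

**Note:** The sample size $O(k/\delta)$ is optimal for $\delta\le1/4$, even when $W$ is known. Take $k-1$ equal groups with total mass in $[2\delta,3\delta]$, and one group containing all other points. Let distances be $1/N^2$ within groups and 1 between groups. The partition into groups is the only $(1+\alpha)$-approximation. If $n\le(k-1)/(24\delta)$, then with probability at least $1/2$ the sample misses three quarters of the small groups. Any hypothesis gives all the missed groups one label, so its error exceeds $\delta$.

## 5 The Bounded Distance Case

Theorem 14 of [4] gives a single hypothesis for small $k$ without an estimate, from a sample that is quadratic in the diameter and logarithmic in $N$. That statement needs a normalization of the distances. Otherwise we could rescale the instances of Theorem 5, with $T=2$, $\delta=1/16$ and $k=64$, to have diameter 1, and contradict it for small $\eta$.

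We therefore assume that $1\le d(x,y)\le D$ for $x\ne y$, that $D$ is known, and that $N\ge2k$. Then $1/(2k)\le W\le D$.

The reason for the square root is as follows. A sample can miss a set of mass $v\approx1/n$. Adding this set to an existing cluster may cost about $vD$, but giving it a cluster of its own costs at most $v^2D$. So with about $\sqrt D$ samples, one spare cluster suffices for everything unseen.

**Lemma 11** *Let $\hat W_j$ be the optimal value of $\hat\Phi$ on the sample with at most $j$ parts. For a large absolute constant $C$, each of the following holds with probability at least $19/20$.*

*(a) If $n\ge Ck^2D\ln(kD)$, then $\hat W_k\ge W/12$.*

*(b) If $n\ge Ck^2\sqrt D\ln(kD)$, then $\hat W_{k-1}\ge W/12$.*

**Proof:** In case (a), put $j=k$ and $\pi_0=D$. In case (b), put $j=k-1$ and $\pi_0=\sqrt{DW}$.

Fix centers $c_1,\dots,c_j\in X$ and weights $t_i\ge0$ that sum to 1. Consider the following linear program. Each point $x\in X$ is fractionally assigned to the centers, at price $t_id(x,c_i)$ for center $i$, or discarded, at price $\pi_0$. Center $i$ may receive mass at most $2t_i$. Let $v$ be the least average price.

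We claim that $v\ge W/6$. Round an optimal solution independently at each point. By the triangle inequality through the centers, the $j$ resulting clusters have expected total cost at most $4v$. The fractionally discarded mass is at most $v/\pi_0$.

- In case (a), add the discarded points to the first cluster. This costs at most $2Dv/\pi_0$ in expectation, so $W\le6v$.
- In case (b), let the discarded points form the $k$th cluster. This costs at most $D(v/\pi_0)^2$ in expectation, so $W\le4v+v^2/W$.

The claim follows in both cases.

By linear programming duality there are $\pi_1,\dots,\pi_j\ge0$ such that
$$v=\mathbf E_\mu\varphi-2\sum_{i=1}^jt_i\pi_i,\qquad\text{where}\quad\varphi(x)=\min\Big\{\pi_0,\ \min_{1\le i\le j}\big(t_id(x,c_i)+\pi_i\big)\Big\}.$$
In particular, $0\le\varphi\le\pi_0$ and $\mathbf E_\mu\varphi\ge W/6$. Fix one such $\varphi$ for each choice of centers and weights.

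Now let the centers be sample points, specified by their positions in the sample, and let the weights be multiples of $1/n$. There are at most $(n+1)^{2k}$ choices. Given the centers, the other sample points are independent and uniform, and there are at least $3n/4$ of them. A Chernoff bound gives $\mathbf E_\nu\varphi\ge\frac12\mathbf E_\mu\varphi$, except with probability $\exp(-\Omega(nW/\pi_0))$. Since $W\ge1/(2k)$, our bound on $n$ makes this hold for all choices at once with probability at least $19/20$.

Take any partition $S_1,\dots,S_j$ of the sample. Let $t_i=\nu(S_i)$, and let $c_i\in S_i$ minimize the total distance to $S_i$; if $S_i$ is empty, choose any sample point. By averaging over the choice of $c_i$, the cost of the partition is at least
$$\frac1n\sum_i\sum_{x\in S_i}t_id(x,c_i)\ \ge\ \mathbf E_\nu\varphi-\sum_it_i\pi_i\ \ge\ \frac v2\ \ge\ \frac W{12}.\qquad■$$

Part (b) does not give an estimate of $W$, because $\hat W_{k-1}$ may be far larger than $W$. When it is, any two cores are expensive to merge. The second hypothesis uses this to choose its scale.

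**Theorem 12** *There is an absolute constant $C_1$ such that, for $C_1\eta\le\delta\le1$ and distances in $[1,D]$, error $\delta$ can be reached without an estimate of $W$*

*(a) by one hypothesis, from $O(k^2D\log(kD)+k/\delta)$ samples;*

*(b) by two hypotheses, from $O(k^2\sqrt D\log(kD)+k/\delta)$ samples.*

*For fixed $k$, both learners run in time polynomial in the sample size.*

**Proof:** Let $K=10^9$ and $C_1=12KC_0$. Min-sum with at most $k$ parts has a 2-approximation that runs in time $n^{O(k)}$ [8]. So we can compute a number $F\in[\hat W_j,2\hat W_j]$, where $j=k$ in (a) and $j=k-1$ in (b).

For any fixed clustering, $\mathbf E\hat\Phi\le\Phi$. By Markov's inequality and Lemmas 7 and 11, the following all hold with probability at least $4/5$:

- the conclusion of Lemma 7;
- $F\ge W/12$;
- $\hat\Phi(\mathcal C^*)\le20W$;
- $\hat W_{k-1}\le20W^-$.

In case (a), $F/40$ is then a 480-estimate, and we run the algorithm of Theorem 9 with $L=1$.

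In case (b), the first hypothesis comes from the same algorithm with $W_0=F/K$, $\rho=12K$ and $L=1$. It succeeds if $W\ge F/K$. So assume that $W<F/K$, and put $\lambda=F/5120$. Since $W^-\ge F/40$, Lemma 7(d) gives
$$s_is_jd(x,y)\ge\lambda\qquad(x\in G_i,\ y\in G_j,\ i\ne j).\tag{4}$$

A *certificate at scale $\theta$* is a family of at most $k$ disjoint sets $S_a$, each the intersection of $S$ with a ball around a sample point. Writing $t_a=\nu(S_a)$, we require that
$$\sum_at_a\ge1-45\beta,\qquad\nu\big(\mathrm B(S_a,8\theta/t_a)\big)\le\frac54t_a\ \text{ for all }a,\qquad\sum_a\hat d(S_a,S_a)\le\frac\lambda{100}.\tag{5}$$
There are $n^{O(k)}$ families to check. The second hypothesis is $h_\theta$, where $\theta$ is the largest power of two in $[1/k,16D/\beta]$ that has a certificate. If there is none, the second hypothesis is arbitrary.

*A certificate exists.* Let $\theta_0$ be the power of two in $[8W/\beta,16W/\beta)$. It lies in the search range, and $9\theta_0\le\Gamma$. For each core, choose $x_i\in G_i\cap S$ and let $S_i=S\cap\mathrm B(x_i,\theta_0/(2s_i))$. Then $S_i$ contains $G_i\cap S$, and $\mathrm B(S_i,8\theta_0/t_i)\subseteq U_i$. Lemma 7 gives disjointness and the first two conditions of (5).

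Pairs inside cores cost at most $20W$ in total. The other pairs in $S_i$ cost at most
$$2\nu(S_i\setminus G_i)\,t_i\,\theta_0/s_i\le2.5\,\theta_0\,\nu(S_i\setminus G_i),$$
and these terms sum to at most $1800W$. Since $1820W\le\lambda/100$, the third condition holds too. Thus the chosen scale satisfies $\theta\ge\theta_0$.

*Most cores are $\theta$-isolated.* Take a certificate at scale $\theta$. Call $S_a$ *good* if at least $7/8$ of it lies in cores. The other sets have total $\nu$-mass at most $360\beta$, so the good sets cover at least $1-405\beta$.

Fix a good set $S_a$, and let $f_i=\nu(S_a\cap G_i)/t_a$. If $f_i>0$, then $s_i\le5t_a/4$. Otherwise $G_i$, whose diameter is at most $\theta/(2s_i)$, would lie in $\mathrm B(S_a,8\theta/t_a)$ and violate (5). By (4),
$$\hat d(S_a,S_a)\ge\lambda\sum_{i\ne j}\frac{f_it_a}{s_i}\cdot\frac{f_jt_a}{s_j}\ge\frac{16}{25}\lambda\sum_{i\ne j}f_if_j.$$
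If every $f_i$ were at most $3/4$, the last sum would be at least $\frac78\cdot\frac18$, and the cost would exceed $\lambda/100$. So $S_a$ has a *leading* core $G_i$, with $f_i>3/4$.

The leading core has $s_i>3t_a/4$, and hence
$$\mathrm B(G_i,5\theta/s_i)\subseteq\mathrm B(S_a,5.5\,\theta/s_i)\subseteq\mathrm B(S_a,8\theta/t_a).$$
The last set has $\nu$-mass at most $5t_a/4<2s_i$. So every leading core is $\theta$-isolated.

Now let $G_j$ be a core that is not isolated. By (4), the pairs between $G_j$ and the leading core of a good set $S_a$ contribute at least $\frac35\lambda\,\nu(S_a\cap G_j)/s_j$ to $\hat d(S_a,S_a)$. Summing over the good sets and using (5), we see that they contain at most $1/60$ of the $\nu$-mass of $G_j$. The non-isolated cores therefore have total $\nu$-mass at most $\frac{60}{59}\cdot405\beta\le412\beta$.

Lemma 8 with $\sigma=457\beta$ bounds the error of $h_\theta$ by $\epsilon+1905\beta\le\delta$. ■

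Both exponents of $D$ are optimal.

**Theorem 13** *Fix $k,\alpha,\epsilon$ and $\eta\le\delta\le1/16$. Suppose a learner with no estimate reaches error $\delta$ from $n$ samples, for every $N$, on all instances with distances in $[1,D]$. Then, as $D\to\infty$:*

*(a) if $L=1$, then $n=\Omega(\eta^2D/k)$;*

*(b) if $k\ge4^L/\delta$, then $n=\Omega(\sqrt D)$, with a constant that depends on the fixed parameters.*

**Proof:** (a) Let $R=250/\eta$, and let $N$ be the largest multiple of 4 with $D/(4kN)\ge15R/\eta$. Take groups $A$ and $B$ of mass $1/4$ each, and divide the remaining points evenly into $k-2$ groups. Distances are 1 within a group, $R$ between $A$ and $B$, and $D$ otherwise. This is the first instance, and its target is the partition into groups.

For the second instance, take a point $z\notin A\cup B$ and move it to distance $D$ from all other points. The target now merges $A$ with $B$ and makes $\{z\}$ a cluster.

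For large $D$, every target cluster other than $\{z\}$ has mass at least $1/(4k)$. Apply Lemma 4 with all sets inner and $p=1$. The first target costs at most 1, and we can take $\lambda=R/16$. The second costs at most $R$, and we can take $\lambda=15R/\eta$. In both cases every $(1+\alpha)$-approximation is at distance less than $\epsilon$ from the target.

The two targets are at distance at least $1/4$ on $X\setminus\{z\}$, and the instances look the same there unless $z$ is sampled. So on one of them the learner succeeds with probability at most $1/2+n/N$. Hence $n\ge N/6$.

(b) Take the instances of Theorem 5 with $T=2L$, and add $\xi=\alpha V_1/2$ to every distance between distinct points. A $(1+\alpha)$-approximation in the new instance $t$ has old cost at most $(1+\alpha)(V_t+\xi)\le(1+2\alpha)V_t$. So the new instances have the $(1+\alpha,\epsilon)$-property for the same targets.

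After division by $\xi$, their distances lie in $[1,O(N^2)]$. We may therefore take $N=\Omega(\sqrt D)$. As in Theorem 5, the success probability is at most $1/2+nk/N$, so $n\ge N/(6k)$. ■

## 6 Conclusions and Open Questions

For learners that see only a sample, the error $O(\epsilon/\alpha)$ of [4] is optimal up to a constant factor, and for large enough $k$ so is geometric guessing of the cost. The sample sizes of [4] can be improved, and a second hypothesis reduces the dependence on the diameter from linear to a square root.

Our lower bounds rely on points that the learner does not see, so they say nothing about algorithms that read the whole space. Within the inductive model, we do not know whether the list length in Theorem 3 is close to sufficient for error $O(\epsilon)$. It would also be interesting to find the optimal dependence on $k$ in Theorem 12, and to obtain its two hypotheses in time polynomial in $k$.
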